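# An Exact Controllability Test for Aerial Manipulators with Unilateral Thrust at Regular Hovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for Small-Time Local Controllability (STLC) of the full state of a hovering aerial manipulator. The arm is any actuated tree of links, the inputs are bounded joint torques and bounded non-negative thrusts, and rotor spin inertia is neglected. The condition applies at *regular* hovers. A hover with no actuator at its upper limit is regular if the arm can turn the vehicle about every axis in free fall, or if the running rotors are parallel and their moments are not collinear. A regular hover is STLC if and only if it has no *barrier*, an explicitly described half-space that the angular momentum cannot leave. Consequently, for almost every mass distribution of an arm with two non-parallel joints, every unsaturated hover is STLC, whatever the rotor layout. A symmetric hexarotor with spare lift also remains STLC at hover after losing a rotor, although its linear model is uncontrollable.

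*Keywords:* Controllability; Geometric mechanics; Holonomy; Unilateral inputs; Flying robots; Rotor failure.

## 1. Introduction

An aerial manipulator carries a robot arm on a multirotor platform. When its rotors can produce small moments in every direction, linear theory settles its controllability at hover. This authority is lost in the situations that limit a design: a long reach forces a rotor to stop, a rotor fails, or the platform has fewer than four rotors. The designer then needs to know whether the vehicle is really uncontrollable.

Wei et al. (2021a) initiated the nonlinear analysis for a planar two-link arm on a symmetric platform with at least four rotors. The sufficient condition of Sussmann (1987) requires bilateral inputs, so they used rotor accelerations in place of thrusts. They obtained STLC of the reduced state, which omits position, away from one singular posture. With all three moments available, general arms are differentially flat (Wei et al. (2021b)). Neither result says when controllability fails.

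More is known for rigid vehicles. Crouch (1984) and Keraï (1995) characterized attitude controllability, global and local respectively, under two reversible torques. Goodwine and Burdick (1996) gave a sufficient condition for STLC with unilateral inputs, and Saied et al. (2017) studied STLC of multirotor attitude after failures. Du et al. (2015) found an exact test for the *linear* hover model, which the standard hexarotor fails after losing a rotor. Michieletto et al. (2018) reached a similar verdict from an algebraic notion of robust hovering. We know of no necessary and sufficient condition for the nonlinear articulated vehicle.

We prove such a condition at regular hovers (Theorem 6). The only obstruction is a one-sided, posture-dependent form of the invariant relation of Hess (1890), which is also the exceptional case in the theorems of Crouch and Keraï. Theorems 7 and 8 give partial results for two kinds of non-regular hover: those with collinear moments and those with saturated rotors. Like Wei et al. (2021b) and Du et al. (2015), we take thrusts as inputs and neglect rotor spin inertia. Wei et al. (2021a) retain that inertia, so our theorems do not formally contain theirs.

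The proof does not neutralize bad brackets. Time reversal reduces the problem to the two momenta, and brief free falls let the arm move without disturbing the angular momentum. We borrow the use of closed reference trajectories and time reversal from the return method (Coron (2007)), the geometry of free fall from Montgomery (1993), and rest-to-rest motions from Bullo and Lynch (2001).

**Paper Outline.** Section 2 specifies the vehicles. Section 3 collects the geometric and control-theoretic tools, and Section 4 states the reduced dynamics. Section 5 proves the controllability theorems and applies them to specific designs. Section 6 lists what remains open.

## 2. Systems Description

**Definition:** An **Aerial Manipulator (AM)** is a system with the following properties.

- It is a tree of rigid bodies with positive masses and positive definite inertias. One body is the platform.
- The bodies are connected by $k\ge0$ revolute joints with angles $\eta$ and motor torques $|\tau_i|\le\bar\tau_i$.
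- Finitely many rotors are fixed to any of the bodies, in any directions. Rotor $j$ applies a thrust $0\le u_j\le\bar u_j$ along its axis and a drag moment $\kappa_ju_j$ about it, where $\kappa_j\ne0$.
- Gravity is uniform. Rotor spin inertia and other aerodynamic effects are neglected.

A failed rotor is deleted from the model. In the platform frame, let $f_j(\eta)$ be the unit axis of rotor $j$, $\rho_j(\eta)$ its position, and $c(\eta)$ the overall center of mass. The moment per unit thrust is

$$n_j=(\rho_j-c)\times f_j+\kappa_jf_j. \tag{1}$$

It never vanishes, since $n_j\cdot f_j=\kappa_j$. The matrices $F(\eta)$ and $N(\eta)$ have columns $f_j$ and $n_j$.

We write $m_t$ for the total mass and $e_3$ for the upward vertical. In the inertial frame, $x$ is the center of mass, $P$ is the linear momentum, and $L$ is the angular momentum about $x$. The platform attitude $R$ satisfies $\dot R=RS(\omega)$, where $S(a)b=a\times b$. We put $l=R^TL$.

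## 3. Preliminaries

### 3.1 Reduction and Holonomy

Lagrangian reduction gives the connection equation

$$\omega=J(\eta)l-A(\eta)\dot\eta. \tag{2}$$

Here $J$ is the inverse of the locked inertia tensor about $x$, and $A=[A_1,\dots,A_k]$ is the local form of the mechanical connection. Both are analytic. At zero angular momentum the attitude follows

$$\dot G=-G\,S(A(\eta)\dot\eta). \tag{3}$$

Put $\nabla_i\lambda=\partial_i\lambda-A_i\times\lambda$. A vector field $\lambda(\eta)$ has $G\lambda(\eta)$ constant along all solutions of (3) exactly when every $\nabla_i\lambda$ vanishes. In that case $\mathcal F_{ij}\times\lambda=0$, where

$$\mathcal F_{ij}=\partial_iA_j-\partial_jA_i-A_i\times A_j$$

are the curvature vectors.

Fix a posture $\eta^*$, and let $\mathcal H$ be the set of pairs $(G,\eta)$ reachable by (3) from $(I,\eta^*)$. The following facts about analytic connections are classical.

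**Theorem 1.** (Kobayashi and Nomizu (1963), Ch. II; Nagano (1966); Krener (1974))

1. The curvature vectors and their iterated covariant derivatives at $\eta^*$ span a subalgebra $\mathfrak h$ of $(\mathbb R^3,\times)$. Its dimension is 0, 1 or 3 and does not depend on $\eta^*$.
2. $\mathcal H$ is an immersed submanifold. Near $(I,\eta^*)$ it is parametrized by $(e^{S(\xi)}G_0(\eta),\eta)$, where $\xi\in\mathfrak h$ is small and $G_0(\eta)$ is the attitude reached along the segment from $\eta^*$ to $\eta$.
3. For every $\delta>0$, the points reached by at most $2(k+3)$ single-joint moves of total angle less than $\delta$ form a neighborhood of $(I,\eta^*)$ in $\mathcal H$.

**Definition:** The arm is **reorienting** if $\mathfrak h=\mathbb R^3$.

We also need one algebraic fact. For a symmetric matrix $K$ and a unit vector $\lambda$, let $q(v)=\lambda\cdot(v\times Kv)=(\lambda\times v)\cdot Kv$. Then

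$$q(\lambda\times v)=-q(v)\qquad\text{for } v\perp\lambda. \tag{4}$$

Thus $q$ either takes both signs on $\lambda^\perp$ or vanishes there. For positive definite $K$, it vanishes exactly when $\lambda^\perp$ cuts the ellipsoid $v\cdot Kv=1$ in a circle. We then call $\lambda^\perp$ a **circular section** of $K$. A triaxial ellipsoid has two circular sections, both containing its intermediate axis. A non-spherical spheroid has only its equatorial plane.

### 3.2 Nonlinear Control Notions

**Definition:** A system is **STLC** at an equilibrium if, for every $T>0$ and every neighborhood $O$ of the equilibrium state, the states reachable from it in time at most $T$ without leaving $O$ form a neighborhood of it.

**Definition:** A set **positively spans** $\mathbb R^n$ if its non-negative combinations fill $\mathbb R^n$.

Equivalently, no nonzero vector has a non-negative inner product with the whole set. By Steinitz's theorem, such a set has a positively spanning subset of at most $2n$ elements.

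## 4. System Dynamics

In the variables above the Lagrangian is

$$\tfrac12m_t|\dot x|^2+\tfrac12\,l\cdot J(\eta)l+\tfrac12\,\dot\eta\cdot\mathcal M(\eta)\dot\eta-m_tg\,e_3\cdot x,$$

with $\mathcal M$ positive definite. The symmetry-breaking potential involves only $x$. The equations of motion are therefore (2) together with

$$m_t\dot x=P,\qquad \dot P=RF(\eta)u-m_tge_3,\qquad \dot L=RN(\eta)u, \tag{5}$$

$$\mathcal M(\eta)\ddot\eta=\tau+B(\eta)u+C(\eta,\dot\eta,l). \tag{6}$$

Here $Bu$ is the joint load due to the rotors, and $C$ is quadratic in $(\dot\eta,l)$. The full state $(L,R,P,x,\eta,\dot\eta)$ has dimension $12+2k$.

In the platform frame, $\dot l=l\times\omega+Nu$. If $G$ solves (3) along the actual arm motion, the connection terms cancel:

$$\frac{d}{dt}(Gl)=G(l\times Jl)+GNu. \tag{7}$$

No applied force depends on velocity. Hence a motion run backward in time, with its inputs run backward, is again admissible.

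## 5. Nonlinear Controllability Assessment

### 5.1 Equilibrium Condition

Choose the frames so that the equilibrium has $x=0$ and $R=I$. A star denotes evaluation at its posture $\eta^*$. A **hover** is such a state, with zero velocities, together with inputs satisfying

$$F^*u^*=m_tge_3,\qquad N^*u^*=0,\qquad \tau^*=-B^*u^*. \tag{8}$$

We always require $|\tau_i^*|<\bar\tau_i$. The hover is **unsaturated** if $u_j^*<\bar u_j$ for every $j$. Rotor $j$ is **running** if $u_j^*>0$.

Let $V\ne0$ be the span of the moments $n_j^*$ of the running rotors. For $v\in V$, let $w_v$ denote a thrust increment on the running rotors with $N^*w_v=v$.

**Definition:** A hover is **tiltable** if one of the following holds.

- **(T1)** $\mathfrak h+J^*V+\mathbb Re_3=\mathbb R^3$.
- **(T2)** $\dim V=2$ and the running rotors are parallel.

It is **regular** if it is unsaturated and tiltable, and either $\dim V\ge2$ or the arm is reorienting.

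In particular, an unsaturated hover is regular in each of these cases:

- The arm is reorienting. The rotors are then arbitrary.
- The running rotors all point upward, have equal $|\kappa_j|$ and distinct axes, and number at least three. Two of them share a spin direction, so their moments are independent by (1).
- $V+\mathbb R(J^*)^{-1}e_3=\mathbb R^3$, with arbitrary rotor tilts.

**Definition:** A **barrier** is a smooth unit vector field $\lambda(\eta)$ on a neighborhood of $\eta^*$ such that, throughout that neighborhood,

- **(B1)** $\nabla_i\lambda=0$ for every joint;
- **(B2)** $\lambda(\eta)^\perp$ is a circular section of $J(\eta)$;
- **(B3)** $\lambda(\eta)\cdot n_j(\eta)\ge0$ for every rotor.

By (8) and (B3), $\lambda(\eta^*)\perp V$, and (B1) determines $\lambda$ from this value. When $V$ is a plane there are thus only two candidates to check. Barriers do occur. An example is a three-rotor vehicle with no arm whose inertia is symmetric about the normal to $V$.

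### 5.2 Maneuvers and Variations

A **maneuver** prescribes $\eta(t)$ and $u(t)$, with the arm at rest at $\eta^*$ at both ends. The joint torques are read from (6). They lie strictly within their limits whenever $\eta-\eta^*$, $\dot\eta$, $\ddot\eta$ and $l$ are small and $u$ is close to the segment from $0$ to $u^*$.

Write $R=e^{S(\theta)}$. A maneuver acts on

$$y=(L,\theta,P,x)\in\mathbb R^{12}$$

by a local diffeomorphism $\Phi$. We use two maneuvers with $\Phi(0)=0$.

A **hold** keeps $\eta=\eta^*$ and $u=u^*$.

A **hop** is available at unsaturated hovers and has two phases.

1. The arm is locked and $u=s(t)u^*$ with $s$ close to 1, so that $\ddot x_3=(s-1)g$. We choose $s$ to reach $x_3=-gt_f^2/2$ and $\dot x_3=gt_f$. For small $t_f$ this can be done in any prescribed time.
2. The thrust is zero for a time $t_f$, which brings the vehicle back to the hover point at zero speed. Meanwhile the arm follows a path, pauses at its far end, and retraces it. Since $L=0$, the attitude obeys (3) and returns to $I$.

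A **base maneuver** is a concatenation of holds and hops. It is **$(T,O)$-small** if it lasts less than $T$ and its trajectory from hover stays in $O$, with joint torques strictly within their limits.

Given $(T,O)$, every point of $\mathcal H$ close enough to $(I,\eta^*)$ is the pause point of a $(T,O)$-small hop. To see this, first fix $t_f$. Then take $\delta$ in Theorem 1 so small that the moves can be made, each from rest to rest, in total time $t_f/4$ with small speed and acceleration. The pause may have any length up to $t_f/2$.

Along a base maneuver $Nu\equiv0$, so $L$ is conserved from every initial state. If $L=0$, the attitude returns to its initial value. Also, a tilt changes the vertical force only at second order. Hence $D=d\Phi(0)$ has the following structure:

$$D\text{ is block lower triangular in }(L,\theta,P,x),\text{ has identity diagonal blocks, and preserves }P_3. \tag{9}$$

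For a hold of duration $t$ we have $D=e^{tZ}$, where

$$Z(L,\theta,P,x)=(0,\ J^*L,\ m_tg\,\theta\times e_3,\ P/m_t).$$

A **perturbation** adds $aw_1(t)+a^2w_2(t)$ to the thrust of a base maneuver. The functions $w_1,w_2$ are bounded, and the thrust limits must hold for all small $|a|$. Its end map $\Phi_a(y)$ is smooth in $(a,y)$. It is a **variation** with **displacement** $d$ if $\Phi_a(0)=a^2d+O(|a|^3)$. In that case

$$\Phi_a(y)=Dy+a^2d+O(|a|^3+|a||y|+|y|^2).$$

A **sequence** runs finitely many variations in succession, with independent amplitudes $a_i=\sqrt{\sigma_i}$, $\sigma_i\ge0$. Starting from hover, it ends at

$$\Psi(\sigma)=Y\sigma+O(|\sigma|^{3/2}). \tag{10}$$

The $i$-th **column** of $Y$ is the $i$-th displacement multiplied by the matrices $D$ of the later variations. A variation or sequence is $(T,O)$-small if its base maneuver is.

**Lemma 2.** Suppose that a perturbation, started at hover, ends with $l=a^2l_2+O(|a|^3)$. Run it four times with amplitudes $a,-3a,3a,-a$. The result is a variation whose displacement has $L=20\,l_2$.

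**Proof.** The first-order displacement $d_1$ of one run has $L=0$. That of the four runs is $(D-I)^3d_1$, which vanishes by (9).

The equation for $l$ does not involve $R$, $P$ or $x$. By (7), its end map has derivative $I$ in $l$ at $(a,l)=(0,0)$. A run of amplitude $ra$ that starts with $l=O(a^2)$ therefore adds $r^2a^2l_2+O(|a|^3)$ to $l$. Finally, $1+9+9+1=20$. ∎

### 5.3 Reduction to the Momenta

Consider the following property of a hover.

**(M)** For every $(T,O)$ there is a $(T,O)$-small sequence such that the $(L,P)$-parts of its columns positively span $\mathbb R^6$.

**Theorem 3.** If (M) holds, the AM is STLC at the hover. Moreover, for every $O$, each AM with sufficiently close physical parameters and the same actuator limits has a periodic trajectory in $O$.

**Proof.** Fix $T$ and an open $O$ that is invariant under reversal of velocities.

*Step 1: accessibility.* Let $r(t)$ be the largest rank of $Y$ among $(t,O)$-small sequences. It is monotone and integer valued, so $r(T_0/3)=r(T_0)$ for some $T_0\le T$.

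Take two $(T_0/3,O)$-small sequences: $\mathcal S$ of this maximal rank, and $\mathcal S'$ as in (M). Let $E$ and $E'$ be their column spaces, and let $D$ be the derivative of the base maneuver of $\mathcal S$. Running $\mathcal S'$, then a hold of duration $t<T_0/3$, then $\mathcal S$ gives the column space $E+De^{tZ}E'$. Maximality forces $e^{tZ}E'\subset D^{-1}E$. Differentiating in $t$ gives $Z^iE'\subset D^{-1}E$ for all $i\ge0$.

The image of $Z$ contains $\{L=0,\ P=0\}$, so $E'+\operatorname{im}Z=\mathbb R^{12}$. Since $Z$ is nilpotent, iteration gives $\sum_iZ^iE'=\mathbb R^{12}$. Hence $E=\mathbb R^{12}$.

*Step 2: an interior rest state.* Now run $\mathcal S$ followed by $\mathcal S'$. The cone generated by the columns has nonempty interior and projects onto the whole $(L,P)$-space. Add to an interior point an element of the cone that cancels its momenta. This gives an interior point $z_0$ with $L=P=0$.

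Choose a closed ball of radius $\rho$ about $z_0$ that lies in a simplex inside the cone. Barycentric coordinates give a continuous $\sigma(z)\ge0$ on the ball with $Y\sigma(z)=z$. By (10), for small $\varepsilon>0$,

$$\big|\varepsilon^{-1}\Psi(\varepsilon\sigma(z))-z\big|<\rho/2 \tag{11}$$

on the ball. By Brouwer's theorem, every point within $\varepsilon\rho/2$ of $\varepsilon z_0$ is reached.

*Step 3: reversal.* All velocities vanish at $\varepsilon z_0$. Take one of these maneuvers that reaches it, and reverse it in time. Its end map $\Phi^-$ is a local diffeomorphism sending $\varepsilon z_0$ to $0$. Appending it to the maneuvers of Step 2, we reach a neighborhood of $y=0$. For small $\varepsilon$, all these trajectories are close to the base trajectory followed by its reversal. They are therefore admissible and stay in $O$.

*Step 4: the arm.* Given a full target state near hover, let $\eta(t)$ be the cubic that joins $(\eta^*,0)$ to its arm state in time $T$, and let $u=u^*$. Integrate backward from the target. The resulting initial $y$ tends to $0$ as the target tends to hover, so it is reachable by Step 3. The total time is less than $3T$, which proves STLC.

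*Step 5: nearby vehicles.* Apply the maneuvers of Steps 2 and 3 to a nearby AM, starting from $y=0$. Compose the resulting end point with $\varepsilon^{-1}(\Phi^-)^{-1}$, using the original $\Phi^-$. This map of $z$ is uniformly close to the one in (11), so it takes the value $z_0$. The corresponding trajectory returns to $y=0$ and can be repeated. ∎

The next lemma deals with linear momentum.

**Lemma 4.** Let the hover be unsaturated and tiltable, and fix $(T,O)$. Consider the $(T,O)$-small variations whose displacements have $L=\theta=0$. The $P$-parts of these displacements positively span $\mathbb R^3$.

**Proof.** Suppose that $\mu\ne0$ and $\mu\cdot P\ge0$ for all of them. Let $\beta\ge0$ be a nonzero smooth bump supported inside a hold.

The choice $w_1=0$, $w_2=\pm\beta u^*$ gives $P$ along $\pm e_3$. Hence $\mu\perp e_3$, and $\nu=e_3\times\mu\ne0$. Note that $\mu\cdot(\xi\times e_3)=\nu\cdot\xi$ for every $\xi$.

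For $v\in V$, take $w_1=0$ and $w_2=\ddot\beta w_v$. At order $a^2$ we get $L(t)=\dot\beta v$ and $\theta(t)=\beta J^*v$. The displacement therefore has

$$L=\theta=0,\qquad P=m_tg\Big(\int\beta\,dt\Big)J^*v\times e_3. \tag{12}$$

Thus $\nu\perp J^*V$.

For small $\xi\in\mathfrak h$, take a hop that pauses at $(e^{S(\xi)},\eta^*)$, with $w_1=0$ and $w_2=u^*$ during the pause. This thrust has no moment. So $L=\theta=0$, and $P$ is a positive multiple of $e^{S(\xi)}e_3$. Letting $\xi\to0$ from both sides gives $\nu\perp\mathfrak h$. Since also $\nu\perp e_3$, we have a contradiction under (T1).

Assume (T2). By (4), there are orthonormal $v_1,v_2\in V$ with $v_i\times J^*v_i\in V$. Put $\omega_i=J^*v_i$. With the arm locked, a rotation about the body axis $\omega_i$ with $l=a\dot\chi(t)v_i$ needs the moment

$$a\ddot\chi\,v_i-a^2\dot\chi^2\,v_i\times J^*v_i\ \in V.$$

The running rotors can supply it. They are parallel, so by subtracting a multiple of $u^*$ we can keep $F^*u=m_tge_3$. If $\chi$ is a smooth step from 0 to 1, this performs the rotation $e^{aS(\omega_i)}$ exactly, from rest to rest.

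Rotate in this way about $\omega_1,\omega_2,-\omega_1,-\omega_2$ in turn. The attitude becomes $I+a^2S(\omega_1\times\omega_2)+O(|a|^3)$. Wait for a time $t_w$, then undo the four rotations. Throughout, $\dot P=m_tg(Re_3-e_3)$. The $a^2$-coefficient of the final $P$ is therefore

$$m_tg\,t_w\,(\omega_1\times\omega_2)\times e_3+O(t_r),$$

where $t_r$ is the time spent rotating.

Each run ends with $L=\theta=0$ exactly, so the increments of $P$ add when runs are repeated. Lemma 2 gives a variation whose $P$-part is 20 times the displayed vector. Letting $t_r\to0$, and then exchanging the indices, we obtain $\nu\perp\omega_1\times\omega_2$. Since also $\nu\perp\omega_1,\omega_2$, we get $\nu=0$, a contradiction. ∎

Any failure of (M) must therefore come from angular momentum.

**Lemma 5.** Let the hover be unsaturated and tiltable, and suppose that (M) fails. Then there is a unit vector $\lambda\perp V$ such that, for all $(G,\eta)\in\mathcal H$ near $(I,\eta^*)$:

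- (a) $\lambda\cdot Gn_j(\eta)\ge0$ for every rotor;
- (b) $\lambda\cdot(v\times J^*v)\ge0$ for all $v\in V$;
- (c) if $\dim V=2$, then $\lambda\cdot(v\times GJ(\eta)G^Tv)=0$ for all $v\in V$.

**Proof.** Suppose that, for every $(T,O)$, the $L$-parts of the displacements of $(T,O)$-small variations positively span $\mathbb R^3$. Run at most six such variations that positively span, followed by at most six from Lemma 4. By (9), the columns of the first group keep their $L$-parts. Those of the second group keep $L=0$ and their $P$-parts. The sequence lasts less than $12T$, so (M) holds.

Hence there are $(T,O)$ and a unit vector $\lambda$ with $\lambda\cdot L\ge0$ for the displacement of every $(T,O)$-small variation.

Holds with $w_1=0$ and $w_2=\pm\beta w_v$ show that $\lambda\perp V$. A hop that pauses at $(G,\eta)$ and fires rotor $j$ there with thrust $a^2$ gives (a).

Next take a base maneuver consisting of a hold, possibly a hop, and a hold. Let $\chi$ be a nonzero smooth function that vanishes near both ends and equals 1 during the hop. Put $w_1=\dot\chi w_v$ and $w_2=0$. By (7), $Gl=a\chi v+O(a^2)$, and the final value of $l$ is

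$$a^2\int\chi^2\;v\times GJG^Tv\;dt+O(|a|^3).$$

Lemma 2 then yields

$$\int\chi^2\;\lambda\cdot(v\times GJG^Tv)\,dt\ \ge\ 0\qquad(v\in V). \tag{13}$$

With no hop, this is (b).

If $\dim V=2$, then $V=\lambda^\perp$, and (4) shows that (13) holds with equality. In particular the integrand vanishes while $(G,\eta)=(I,\eta^*)$. Compare two hops with the same outward and return motions but with pauses of different lengths. Subtracting their integrals gives (c). ∎

### 5.4 Small-Time Local Controllability

**Theorem 6.** At a regular hover, an AM is STLC if and only if there is no barrier. In particular, an AM with a reorienting arm is STLC at every unsaturated hover.

If a barrier exists, every trajectory from hover satisfies $\lambda(\eta)\cdot l\ge0$ for as long as $\eta$ stays in the domain of $\lambda$. This holds for all durations and all actuator limits.

**Proof.** Let $\lambda(\eta)$ be a barrier and put $z=\lambda(\eta)\cdot l$. By (B1) and (7),

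$$\dot z=\lambda\cdot(l\times Jl)+\lambda\cdot Nu.$$

By (B2), the first term is a quadratic form in $l$ that vanishes when $z=0$. It therefore equals $z\,(p(\eta)\cdot l)$ for a smooth vector field $p$. By (B3), $\dot z\ge(p\cdot l)z$. Since $z(0)=0$, we get $z\ge0$, and the AM is not STLC.

Conversely, suppose that (M) fails, and take $\lambda$ from Lemma 5. Apply (a) at the points $(e^{S(\xi)},\eta^*)$. Since $\sum_ju_j^*n_j^*=0$, equality holds for every running rotor. Thus

$$\lambda\perp e^{S(\xi)}V\qquad\text{for all small }\xi\in\mathfrak h. \tag{14}$$

If the arm is reorienting, these subspaces span $\mathbb R^3$, which is impossible. So (M) always holds for a reorienting arm.

Otherwise, regularity gives $\dim V\ge2$, so $V=\lambda^\perp$. By (14), each $e^{S(\xi)}$ preserves $V$. Being close to $I$, it fixes $\lambda$. By Theorem 1, the vector

$$\lambda(\eta):=G^T\lambda=G_0(\eta)^T\lambda$$

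then depends only on $\eta$ for $(G,\eta)\in\mathcal H$ near $(I,\eta^*)$. Since $G\lambda(\eta)$ is constant along (3), it satisfies (B1). Statement (c) is (B2), and statement (a) is (B3).

So if there is no barrier, (M) holds, and Theorem 3 gives STLC. ∎

The next result concerns collinear moments, as on a vehicle with two running rotors. A second kind of obstruction appears there.

**Theorem 7.** Let the hover be unsaturated, with $V=\mathbb Rv$ and $|v|=1$. Below, $(G,\eta)$ ranges over some neighborhood of $(I,\eta^*)$ in $\mathcal H$, and $j$ ranges over all rotors.

1. If the hover is tiltable and not STLC, there is $\lambda\ne0$ with $\lambda\cdot(v\times J^*v)\ge0$ and $\lambda\cdot Gn_j(\eta)\ge0$.
2. If there is $\lambda$ with $\lambda\cdot(v\times J^*v)>0$ and $\lambda\cdot Gn_j(\eta)\ge|n_j(\eta)\times v|^2$, the hover is not STLC.

**Proof.** Part 1 follows from Theorem 3 and Lemma 5.

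For part 2 we use a quadratic drift estimate, in the spirit of Beauchard and Marbach (2018). Consider a trajectory from hover of small duration $T$ that stays in a small neighborhood of it. The arm path is short, so the solution $(G,\eta)$ of (3) stays near $(I,\eta^*)$ in $\mathcal H$. Write $l=sv+z$ with $z\perp v$, and put

$$b_j=|n_j\times v|,\qquad Q=\int_0^T\Big(s^2+\sum_ju_jb_j^2\Big)dt.$$

From $\dot l=l\times\omega+Nu$ we get $|\dot z|\le C_1(|s|+|z|)+\sum_ju_jb_j$. The thrusts are bounded, so the Gronwall and Cauchy–Schwarz inequalities give $\sup|z|^2\le C_2TQ$.

Near hover, $\lambda\cdot G(l\times Jl)\ge c_0s^2-C_3|z|^2$ for some $c_0\in(0,1]$. Integrating (7) gives

$$\lambda\cdot G(T)l(T)\ge(c_0-C_2C_3T^2)\,Q\ge0$$

for small $T$. Since $G(T)$ is close to $I$, no state with $l=-\varepsilon\lambda$ and $\varepsilon>0$ is reached. ∎

A hop cuts the thrust briefly. The thrust limits allow this, but a bound on rotor acceleration would not. The next theorem avoids hops, and it also admits saturated rotors. Call rotor $j$ **free** if $0<u_j^*<\bar u_j$.

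**Theorem 8.** Suppose that $f_j^*=e_3$ for every running rotor, and that one of the following holds.

1. The hover is unsaturated, and $V$ is a plane that is not a circular section of $J^*$.
2. The moments of the free rotors span $\mathbb R^3$, and $J^*$ has distinct eigenvalues.

Then (M) holds and the hover is STLC. The thrusts can be taken smooth and arbitrarily $C^1$-close to $u^*$, with only the free rotors varying.

**Proof.** We use only holds, perturbed on the free rotors by smooth functions that vanish near the ends. The proof of Theorem 3 runs unchanged within this class and produces thrusts of the stated kind. It remains to verify (M) within the class.

In case 1, the proof of Lemma 4 under (T2) needs only such variations. So does the derivation of $\lambda\perp V$ and (b) in Lemma 5. By (4), those two conclusions would make $V$ a circular section. Hence (M) holds.

In case 2, the increments $w_v$ can be placed on the free rotors for every $v\in\mathbb R^3$. The variations (12) then give every horizontal $P$. By (9), it suffices to precede them with variations whose $(L,P_3)$-parts positively span $\mathbb R^4$.

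Varying one free rotor gives $\pm(n_j^*,1)$. If these vectors span $\mathbb R^4$, we are done. Otherwise they span a hyperplane $P_3=\lambda\cdot L$ with $\lambda\ne0$. When only free rotors vary,

$$\frac d{dt}(P_3-\lambda\cdot l)=-\lambda\cdot(l\times J^*l)+(e_3\cdot Re_3-1)\sum_ju_j.$$

Take $w_1=\ddot\beta w_v$ and $w_2=0$, where $\beta$ is now the second derivative of a smooth bump. The first-order displacement vanishes, so this is a variation. Its displacement satisfies

$$P_3-\lambda\cdot L=-\lambda\cdot(v\times J^*v)\int\dot\beta^2dt+O\Big(\int\beta^2dt\Big).$$

In principal axes, with $J_i$ the eigenvalues of $J^*$,

$$\lambda\cdot(v\times J^*v)=\lambda_1(J_3-J_2)v_2v_3+\lambda_2(J_1-J_3)v_3v_1+\lambda_3(J_2-J_1)v_1v_2.$$

This takes both signs. When $\beta$ has short support, $\int\dot\beta^2$ dominates $\int\beta^2$. We therefore obtain displacements on both sides of the hyperplane. ∎

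### 5.5 Design Consequences

**Corollary 9.** Suppose that the arm has two joints whose axes are not parallel in some posture. Then, for all inertial parameters outside a proper algebraic subset, every unsaturated hover is STLC, whatever the number, positions and directions of the rotors.

**Proof.** Label the two joints so that joint 1 is not distal to joint 2, and let $a_1,a_2$ be their axes at that posture. The vector $\mathcal F_{12}\times\nabla_2\mathcal F_{12}$ there is a rational function of the masses, first moments and inertia tensors. Wherever it is nonzero, $\dim\mathfrak h\ge2$, so the arm is reorienting and Theorem 6 applies. It suffices to find one parameter value, physical or not, at which it is defined and nonzero.

Give the links zero mass and zero first moment, and give every body a positive isotropic inertia. Then $A_i=\alpha_ia_i$, where $\alpha_i\in(0,1)$ is the share of the total inertia distal to joint $i$. If joint 2 is distal to joint 1, then $\mathcal F_{12}=\alpha_2(1-\alpha_1)\,a_1\times a_2$. Otherwise $\mathcal F_{12}=-\alpha_1\alpha_2\,a_1\times a_2$. In both cases $\nabla_2\mathcal F_{12}=-\alpha_2\,a_2\times\mathcal F_{12}$ is nonzero and orthogonal to $\mathcal F_{12}$. ∎

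The planar arm of Wei et al. (2021a) is not reorienting, but Theorem 6 still applies to it.

**Corollary 10.** Let two uniform cylindrical links move in a vertical plane of mass symmetry of the platform, with the shoulder at the platform's center of mass. Let the rotors be fixed to the platform and point upward, with equal $|\kappa_j|$ and distinct axes. Then every unsaturated hover with at least three running rotors is STLC, at every posture.

**Proof.** Such a hover is regular, so we must exclude a barrier. Let $e_2$ be normal to the plane of the arm. Let the links have masses $m_1,m_2$ and lengths $\ell_1,\ell_2$, and put

$$b=\tfrac12m_2\ell_1\ell_2\Big(1-\frac{m_1/2+m_2}{m_t}\Big)>0.$$

The locked moment of inertia about $e_2$ is $I_{22}=\text{const}+2b\cos\eta_2$. Both $A_i$ are parallel to $e_2$ and independent of $\eta_1$. Moreover $A_1=(1-I_0/I_{22})e_2$, where $I_0$ is the platform's own moment about $e_2$. Hence $\mathcal F_{12}$ is a nonzero multiple of $e_2$ whenever $\sin\eta_2\ne0$. It follows that $\mathfrak h=\mathbb Re_2$, and that (B1) forces $\lambda=\pm e_2$.

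Let $\zeta$ be a complex coordinate in the plane, measured from the overall center of mass. Condition (B2) then says that $\int\zeta^2dm=0$ on an open set of postures. This integral is a trigonometric polynomial in the link directions $\phi_1,\phi_2$. Its coefficient of $e^{i(\phi_1+\phi_2)}$ is $2b\ne0$, so it cannot vanish on an open set. ∎

**Example.** The restriction to three rotors is needed. Give the same vehicle only two rotors, at $(r,\pm r,0)$ with drag coefficients $\pm\kappa$, where $r>0$. Suppose that it has an unsaturated hover with the arm straight and horizontal, where $c_1(\eta)$ attains its maximum $r$. Let $J^*=\operatorname{diag}(J_1,J_2,J_3)$. Then

$$n_\pm=(\pm r,\ c_1-r,\ \pm\kappa),\qquad v\times J^*v=r\kappa(J_1-J_3)e_2\quad\text{for }v=(r,0,\kappa).$$

Condition (T1) holds. The inequalities $\lambda\cdot Gn_\pm\ge0$ imply (14), and they force $\lambda$ to be a positive multiple of $-e_2$. Also $-e_2\cdot Gn_\pm=r-c_1$ and $|n_\pm\times v|=(r-c_1)|v|$.

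By Theorem 7, the hover is STLC if $\kappa(J_1-J_3)>0$ and is not STLC if $\kappa(J_1-J_3)<0$. There is no barrier in either case, so regularity cannot be dropped from Theorem 6. For this vehicle, the spin directions of the two rotors decide controllability.

**Corollary 11.** Consider a hexarotor with no arm. Its identical upward rotors have alternating spins and lie on a regular hexagon centered at the center of mass. Each can lift more than $m_tg/4$, and the vertical is the principal axis of strictly largest inertia. Suppose that one rotor fails. Then the hover on four rotors is STLC, with smooth and arbitrarily small thrust variations, if either of the following holds:

- the two horizontal principal moments are equal;
- the boom of the failed rotor is not the intermediate principal axis.

**Proof.** Opposite rotors have opposite moments. Stop the rotor opposite the failed one and give the other four the thrust $m_tg/4$. Let $e_1$ point along the failed boom, and let $r$ be the radius of the hexagon. By (1),

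$$V=\operatorname{span}\{e_1,\ (0,-r,2\kappa)\},$$

where $\kappa$ is the drag coefficient of a neighbor of the failed rotor. This plane meets the horizontal plane only along $e_1$. Under either hypothesis it is not a circular section, so Theorem 8 applies. ∎

The vehicle data of Du et al. (2015) satisfy these hypotheses for each of the six failures. The attitude part of Corollary 11 also follows from Keraï (1995). The corollary adds position and velocity under gravity.

These hovers lie on the boundary of the static flight envelope, but the results have consequences beyond that boundary. In Corollary 11, orient the normal $\lambda$ of $V$ so that $\lambda\cdot n_j\ge0$ for the stopped rotor. Since $\lambda$ is not vertical, an arbitrarily small shift of the center of mass makes every $\lambda\cdot n_j$ positive. The shifted vehicle has no equilibrium at all. By Theorem 3 it can nevertheless fly periodically in any prescribed neighborhood of the former hover, provided that the shift is small enough.

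## 6. Conclusion

At a regular hover, an aerial manipulator with bounded one-sided thrusts and negligible rotor spin inertia is STLC exactly when it has no barrier. This yields two design rules. A reorienting arm makes every unsaturated hover STLC. Without such an arm, three unsaturated parallel rotors suffice if their moments span a plane that is not a circular section of the inverse locked inertia.

Several cases remain undecided: hovers that are not tiltable, the borderline between the two parts of Theorem 7, and saturated hovers outside Theorem 8. Rotor spin inertia adds terms that may remove the obstructions found here, and the exact criterion for that model is also open.

## References

Beauchard, K. and Marbach, F. (2018). Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations*, 264, 3704–3774.

Bullo, F. and Lynch, K.M. (2001). Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems. *IEEE Trans. Robotics and Automation*, 17, 402–412.

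Coron, J.-M. (2007). *Control and Nonlinearity*. American Mathematical Society.

Crouch, P.E. (1984). Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models. *IEEE Trans. Automatic Control*, 29, 321–331.

Du, G.-X., Quan, Q., Yang, B., and Cai, K.-Y. (2015). Controllability analysis for multirotor helicopter rotor degradation and failure. *J. Guidance, Control, and Dynamics*, 38. arXiv:1403.5986.

Goodwine, B. and Burdick, J. (1996). Controllability with unilateral control inputs. *Proc. IEEE Conf. Decision and Control*.

Hess, W. (1890). Ueber die Euler'schen Bewegungsgleichungen und über eine neue particuläre Lösung des Problems der Bewegung eines starren Körpers um einen festen Punkt. *Math. Annalen*, 37, 153–181.

Keraï, E. (1995). Analysis of small time local controllability of the rigid body model. *Proc. IFAC Conf. System Structure and Control*.

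Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, Vol. I. Interscience.

Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 43–52.

Michieletto, G., Ryll, M., and Franchi, A. (2018). Fundamental actuation properties of multirotors: Force–moment decoupling and fail–safe robustness. *IEEE Trans. Robotics*, 34, 702–715.

Montgomery, R. (1993). Gauge theory of the falling cat. *Fields Institute Communications*, 1, 193–218.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18, 398–404.

Saied, M., Shraim, H., Lussier, B., Fantoni, I., and Francis, C. (2017). Local controllability and attitude stabilization of multirotor UAVs: Validation on a coaxial octorotor. *Robotics and Autonomous Systems*, 91.

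Sussmann, H.J. (1987). A general theorem on local controllability. *SIAM J. Control and Optimization*, 25, 158–194.

Wei, S.X., Burkhardt, M.R., and Burdick, J. (2021a). Nonlinear controllability assessment of aerial manipulator systems using Lagrangian reduction. arXiv:2108.06644.

Wei, S.X., Hårderup, P., and Burdick, J.W. (2021b). Differential flatness and flatness inspired control of aerial manipulators based on Lagrangian reduction. arXiv:2111.01302.
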